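# Recognizing weakest and strongest Dantzig–Wolfe reformulations for the set packing problem is Π₂ᵖ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dantzig–Wolfe reformulation is weakest possible if it does not improve the linear programming relaxation, and strongest possible if it yields the integer hull. Lübbecke and Witt characterized both cases by odd cycles for the edge formulation of the stable set problem, and left the set packing problem open. We prove that for set packing both properties are $\Pi_2^p$-complete to recognize, even for clique-node incidence matrices with three ones per row. For strongest possible reformulations this holds already when all but two rows are convexified. Hence, unless NP = coNP, neither property can be characterized by the presence or absence of efficiently verifiable structures. In contrast, odd induced cycles do characterize the strongest possible reformulations if at most one non-convexified row has more than two ones. We also show, without complexity assumptions, that the perfect graph sandwich condition of Lübbecke and Witt is not necessary for a reformulation to be weakest possible.

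**Keywords:** Dantzig–Wolfe reformulation, Lagrangian relaxation, set packing problem, stable set polytope, polynomial hierarchy

## 1. Introduction

Let a binary program

$$
(IP)\qquad \max\{c^Tx : a_i^Tx\le b_i\ \ \forall i\in I,\ x\in\{0,1\}^V\}
$$

be given, with integer hull $P_{IP}$ and linear programming (LP) relaxation $P_{LP}$. A Dantzig–Wolfe reformulation selects a set $I'\subseteq I$ of constraints to be *convexified*. The others are the *master* constraints. The relaxation of the reformulated program is

$$
P_{DW}(I') := P_{LP}\cap \operatorname{conv}\{x\in\{0,1\}^V : a_i^Tx\le b_i\ \ \forall i\in I'\},
$$

and the same polytope governs the Lagrangian dual of the master constraints [1]. In the chain

$$
P_{IP}\subseteq P_{DW}(I')\subseteq P_{LP},
$$

the reformulation is called *strongest possible* if the first inclusion is an equation, and *weakest possible* if the second one is.

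Geoffrion [1] showed that a reformulation is weakest possible whenever the convexified constraints define an integral polytope. Lübbecke and Witt [2] characterized both extremes for the edge formulation of the stable set problem, and also for the matching problem. Their result on the integer hull is equivalent to a polyhedral characterization of odd pairs by Witt et al. [3].

For the set packing problem, in which a constraint may involve more than two variables, the conditions in [2] leave a gap at both ends. A reformulation is weakest possible if a suitable perfect graph is sandwiched between two conflict graphs, and the converse is left open. For strongest possible reformulations, the conflicts in odd holes and odd antiholes must be convexified, but the role of conflicts in triangles is undecided. The closing discussion of [2] singles out these gaps when it asks how far the theory generalizes.

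There is reason to expect a structural answer. The LP relaxation of a set packing problem is integral exactly when its matrix is perfect. This property has a characterization by forbidden subgraphs [4,5] and can be tested in polynomial time [6]. Even for arbitrary rational polyhedra, recognizing integrality is only coNP-complete [7].

We show that, unless NP = coNP, there is no answer of this kind, and we locate the point at which it ceases to exist. Our results for the set packing problem are the following.

- Recognizing weakest possible reformulations is $\Pi_2^p$-complete, even with three ones per row (Theorem 3). With at most two ones per row it is a bipartiteness test [2].
- Recognizing strongest possible reformulations is $\Pi_2^p$-complete, even with three ones per row and only two master rows (Theorem 5).
- If at most one master row has more than two ones, the strongest possible reformulations are characterized by odd induced cycles (Theorem 4).
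- The sandwich condition is not necessary for a weakest possible reformulation (Theorem 2).

Theorems 2, 3 and 5 hold for clique-node incidence matrices, so they are not caused by missing clique inequalities. Theorem 5 is the main result.

The closest earlier hardness result is due to Bienstock [8]. It implies that recognizing strongest possible reformulations of the edge formulation is coNP-complete, as observed in [2]. That hardness is compatible with a list of forbidden subgraphs that are easy to verify, whereas ours is not, unless NP = coNP. A different integrality question, the recognition of implied integer variables in general mixed-integer programs, was shown to be $\Pi_2^p$-complete by van der Hulst and Walter [9]. Our variable and clause triangles follow the usual reductions to 3-coloring [10], and moving nodes between stable sets is a form of Kempe interchange.

## 2. The set packing problem

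Let $A$ be a 0/1 matrix with column set $V$. We identify each row with its support and call it *large* if it has at least three elements. Put

$$
\mathrm{FSP}(A):=\{x\in[0,1]^V: Ax\le\mathbf 1\},\qquad \mathrm{SP}(A):=\operatorname{conv}\big(\mathrm{FSP}(A)\cap\{0,1\}^V\big).
$$

If $A'$ is the submatrix of convexified rows, the Dantzig–Wolfe polytope is

$$
\mathrm{DW}(A,A'):=\mathrm{SP}(A')\cap\mathrm{FSP}(A).
$$

The *conflict graph* $G(A)$ has node set $V$, and two nodes are adjacent if some row contains both. The matrix is a *clique-node incidence matrix* if its rows are the maximal cliques of $G(A)$.

**Notation.** We write $\chi^S$ for the incidence vector of $S$ and $x(S):=\sum_{v\in S}x_v$. For a graph $G$, the polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of its stable sets. Thus $\mathrm{SP}(A)=\mathrm{STAB}(G(A))$. The polytopes $\mathrm{FRAC}(G)$ and $\mathrm{QSTAB}(G)$ consist of the points of $[0,1]^V$ with $x(K)\le1$ for all edges $K$ and for all cliques $K$, respectively. An *odd hole* is an odd induced cycle other than a triangle.

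We use two elementary facts throughout. First, $\mathrm{STAB}(G)$ is down-monotone within the nonnegative orthant. Second, if $x$ is a convex combination of stable sets with positive coefficients and $K$ is a clique with $x(K)=1$, then each of these sets meets $K$ exactly once.

**Theorem 1** ([2]). *Let $H$ be a spanning subgraph of $G$. The polytope $\mathrm{STAB}(H)\cap\mathrm{FRAC}(G)$ equals $\mathrm{FRAC}(G)$ if and only if $H$ is bipartite. It equals $\mathrm{STAB}(G)$ if and only if $H$ contains all odd induced cycles of $G$.*

Our reductions start from a formula $\varphi$ in conjunctive normal form with three literals per clause, whose variables are divided into universal and existential ones. Let $\Lambda_\forall$ be the set of literals of universal variables. A *choice* is a set $\sigma\subseteq\Lambda_\forall$ with exactly one literal from each complementary pair $\{\lambda,\bar\lambda\}$. It *extends* if some satisfying assignment makes all its literals true. We call $\varphi$ *true* if every choice extends. Deciding this is $\Pi_2^p$-complete [11,12].

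**Lemma 1.** *Given $A$ and $A'$, both recognition problems belong to $\Pi_2^p$.*

**Proof.** The facets of a 0/1 polytope have polynomial encoding length. Hence so do the vertices of $\mathrm{FSP}(A)$ and $\mathrm{DW}(A,A')$ [13, Section 10.2]. Membership of a rational point in $\mathrm{SP}(A)$ or $\mathrm{SP}(A')$ is in NP by Carathéodory's theorem.

The reformulation is weakest possible if and only if every point of $\mathrm{FSP}(A)$ of polynomially bounded length lies in $\mathrm{SP}(A')$. It is strongest possible if and only if every such point lies outside $\mathrm{SP}(A')$ or inside $\mathrm{SP}(A)$. Both are $\Pi_2^p$ statements. □

The next lemma lets us work with graphs instead of matrices.

**Lemma 2.** *Let $G$ be a $K_4$-free graph without isolated nodes, and let $H$ be a spanning subgraph such that every edge of $G$ lies in $H$ or in a triangle of $G$. In polynomial time one can construct a clique-node incidence matrix $A$ with three ones per row and a row submatrix $A'$ with these properties:*

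1. *The master rows are the triangles of $G$ that are not contained in $H$.*
2. *The reformulation is weakest possible if and only if $\mathrm{QSTAB}(G)\subseteq\mathrm{STAB}(H)$.*
3. *It is strongest possible if and only if $\mathrm{STAB}(H)\cap\mathrm{QSTAB}(G)=\mathrm{STAB}(G)$.*

*Moreover, $G(A)$ is $K_4$-free and $G(A')$ contains $H$.*

**Proof.** The columns are the nodes of $G$ and one new column $y_e$ for each edge $e$ of $H$. The rows are the triangles of $G$ and the sets $e\cup\{y_e\}$. They are exactly the maximal cliques of $G(A)$. Convexify all rows except those named in the first property.

For $P\subseteq\mathrm{FRAC}(H)$ let

$$
P^+:=\{(x,y):x\in P,\ 0\le y_e\le 1-x(e)\ \ \forall e\in E(H)\}.
$$

Then $\mathrm{FSP}(A)=\mathrm{QSTAB}(G)^+$. In a convex combination of stable sets that equals $x$, the sets missing $e$ have total weight $1-x(e)$, and $y_e$ may be added to any of them. This gives $\mathrm{SP}(A)=\mathrm{STAB}(G)^+$ and $\mathrm{SP}(A')=\mathrm{STAB}(H)^+$. The map $P\mapsto P^+$ is injective and commutes with intersections, which proves the remaining claims. □

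## 3. Weakest possible Dantzig–Wolfe reformulations

We use a family of graphs whose clique relaxations are known explicitly. The odd antihole $\overline{C_7}$ has node set $\mathbb Z_7$, with $i$ and $j$ adjacent if $i-j\in\{2,3,4,5\}$. It is minimally imperfect with clique number three. By a theorem of Padberg [14,15], the only fractional vertex of $\mathrm{QSTAB}(\overline{C_7})$ is $\frac13\mathbf 1$.

In this section, $G$ is obtained by replacing each node $i$ of $\overline{C_7}$ by a nonempty stable set $B_i$, and each edge $ij$ by all edges between $B_i$ and $B_j$. In addition, $G$ has a node $\xi_\lambda$ for each $\lambda\in\Lambda_\forall$, adjacent to $\xi_{\bar\lambda}$ and to all of $B_0$. This graph is $K_4$-free and each edge lies in a triangle. So Lemma 2 applies to every spanning subgraph $H$.

For a choice $\sigma$, let $x^\sigma$ have value $\frac13$ on all classes $B_i$, value $\frac23$ on $\xi_\lambda$ for $\lambda\in\sigma$, and value $0$ elsewhere.

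**Lemma 3.** *Let $H$ be a spanning subgraph of $G$. Then $\mathrm{QSTAB}(G)\subseteq\mathrm{STAB}(H)$ if and only if $x^\sigma\in\mathrm{STAB}(H)$ for every choice $\sigma$.*

**Proof.** Necessity holds because $x^\sigma\in\mathrm{QSTAB}(G)$.

For sufficiency, let $x\in\mathrm{QSTAB}(G)$ and let $y_i$ be the maximum of $x$ on $B_i$. Then $y\in\mathrm{QSTAB}(\overline{C_7})$. So $y$ is a convex combination $\theta\cdot\frac13\mathbf 1+\sum_S\theta_S\chi^S$, where $S$ ranges over the stable sets of $\overline{C_7}$. Since $x_{\xi_\lambda}+x_{\xi_{\bar\lambda}}\le1-y_0$, there are $\pi_\lambda\ge0$ with $\pi_\lambda+\pi_{\bar\lambda}=1$ and $x_{\xi_\lambda}\le\pi_\lambda(1-y_0)$.

Draw a random choice $\sigma$ that contains each $\lambda$ with probability $\pi_\lambda$. Independently, select $x^\sigma$ with probability $\theta$. With probability $\theta_S$, select instead the stable set $\bigcup_{i\in S}B_i$, enlarged by $\{\xi_\lambda:\lambda\in\sigma\}$ if $0\notin S$. Every outcome lies in $\mathrm{STAB}(H)$. The expectation is $y_i$ on $B_i$ and $\pi_\lambda(1-y_0)$ on $\xi_\lambda$, so it dominates $x$. □

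A *link* between nodes $a\in B_i$ and $a'\in B_{i+1}$ consists of two new nodes, one in $B_{i+3}$ and one in $B_{i+5}$, which are adjacent in $H$ to each other and to $a$ and $a'$. All five edges belong to $G$. A stable set that meets both triangles of a link contains both of $a,a'$ or neither. A 3-coloring extends over a link if and only if $a$ and $a'$ have the same color.

### 3.1. The sandwich condition

Proposition 1 of [2] states that a reformulation is weakest possible if there is a perfect graph between $G(A')$ and $G(A)$ whose clique inequalities are dominated by rows of $A$. The converse fails.

**Theorem 2.** *There is a weakest possible reformulation, with $A$ a clique-node incidence matrix having three ones per row, such that no graph between $G(A')$ and $G(A)$ is perfect.*

**Proof.** Let $J$ be the Kneser graph whose nodes are the edges of $K_6$, adjacent when disjoint. A stable set of $J$ is contained in a star or a triangle of $K_6$. As $\binom{6-k}{2}>3(3-k)$ for $0\le k\le3$, no $k$ stars and $3-k$ triangles cover $K_6$. So $J$ is not 3-colorable.

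Take $\Lambda_\forall=\emptyset$. For each node $a$ of $J$, give $H$ three copies $a^i\in B_i$, $i=0,1,2$, with links between consecutive copies. For each edge $ab$ of $J$, add the edge $a^0b^2$. Then $H$ is not 3-colorable.

Pick a node $j$ of $K_6$ uniformly at random and take all copies of the edges incident to $j$. From each link of every other edge, take one of its two new nodes uniformly at random. The result is stable in $H$ and contains each node with probability $\frac13$. By Lemmas 2 and 3, the associated reformulation is weakest possible. Every graph between $G(A')$ and $G(A)$ is $K_4$-free and contains $H$, so it is not perfect. □

### 3.2. Hardness

**Theorem 3.** *Deciding whether $\mathrm{DW}(A,A')=\mathrm{FSP}(A)$ is $\Pi_2^p$-complete, even if $A$ is a clique-node incidence matrix with three ones per row.*

**Proof.** We may assume that $\varphi$ is *symmetric*: with each clause, it contains the clause of the three negated literals. To achieve this, introduce one new universal variable $\zeta$. Replace each clause $\alpha\vee\beta\vee\gamma$ by $\alpha\vee\beta\vee\eta$ and $\bar\eta\vee\gamma\vee\zeta$ and their negated versions, where $\eta$ is a new existential variable. If $\zeta$ is false, some value of $\eta$ satisfies these four clauses exactly when the old clause is satisfied. The case of true $\zeta$ reduces to this one by complementing all variables.

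The graph $H$ consists of the following parts.

- Two adjacent nodes $\tau\in B_0$ and $\nu\in B_4$.
- For each literal $\lambda$, copies $\lambda^i\in B_i$ for $0\le i\le6$, with links between $\lambda^i$ and $\lambda^{i+1}$ for $0\le i\le5$.
- For each variable, with positive literal $\lambda$, the triangle on $\lambda^0,\bar\lambda^2,\nu$.
- For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, a triangle on new nodes $c_k\in B_{2k-2}$, $k=1,2,3$, where $c_k$ is also adjacent to the copy of $\bar\lambda_k$ in $B_{2k}$.
- For each $\lambda\in\Lambda_\forall$, the edges $\xi_\lambda\tau$ and $\xi_\lambda\lambda^0$.

By Lemmas 1–3, it suffices to show that $x^\sigma\in\mathrm{STAB}(H)$ if and only if $\sigma$ extends.

Suppose that $x^\sigma$ is a convex combination of stable sets of $H$, and let $S$ be one of them that contains $\tau$. The set $S$ meets every triangle listed above, including those of the links. It contains all copies of a literal or none, and we call the literal true in the first case. As $\nu\notin S$, exactly one literal of each variable is true. For $\lambda\in\sigma$, the set $S$ meets the edge $\xi_\lambda\lambda^0$ and misses $\xi_\lambda$, so $\lambda$ is true. In each clause some $c_k$ lies in $S$, and then $\lambda_k$ is true. So $\sigma$ extends.

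Conversely, fix a satisfying assignment that extends $\sigma$. Give color 1 to $\tau$ and the copies of true literals, color 2 to the copies of false literals, and color 3 to $\nu$. Extend this over the links. By symmetry, each clause has a true literal $\lambda_k$ and a false literal $\lambda_l$. Give $c_k$ color 1, $c_l$ color 2, and the remaining node color 3. Finally, add $\xi_\lambda$ to both color classes 2 and 3 for each $\lambda\in\sigma$. The three classes are stable in $H$, and their average is $x^\sigma$. □

## 4. Strongest possible Dantzig–Wolfe reformulations

We first extend the odd cycle criterion to one large master row. The rest of the section shows that a second large master row makes the problem $\Pi_2^p$-complete.

### 4.1. One large master row

**Theorem 4.** *Suppose that at most one master row is large. Then $\mathrm{DW}(A,A')=\mathrm{SP}(A)$ if and only if every odd induced cycle of $G(A)$ is contained in $G(A')$ or is a triangle whose nodes lie in one master row.*

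**Proof.** Write $G:=G(A)$ and $H:=G(A')$. Suppose an odd induced cycle $C$ violates the condition, and let $x:=\frac12\chi^{V(C)}$. Every master row contains at most two nodes of $C$. Also, $H[V(C)]$ is a union of paths, so $x\in\mathrm{STAB}(H)$. Thus $x\in\mathrm{DW}(A,A')$. But $x\notin\mathrm{STAB}(G)$, since a stable set contains fewer than half of the nodes of $C$.

Now assume the condition. Let $Q$ be the large master row, or $Q:=\emptyset$ if there is none. Let $H_1$ arise from $H$ by making $Q$ a clique. Then $H_1$ contains all odd induced cycles of $G$, so $\mathrm{STAB}(G)=\mathrm{STAB}(H_1)\cap\mathrm{FRAC}(G)$ by Theorem 1. It therefore suffices to prove that

$$
P:=\{x\in\mathrm{STAB}(H):x(Q)\le1\}
$$

is integral, because its integer points are the stable sets of $H_1$.

A fractional vertex of $P$ lies on an edge of $\mathrm{STAB}(H)$ with ends $\chi^S,\chi^T$ such that $|S\cap Q|\ge2$ and $T\cap Q=\emptyset$. Two stable sets are adjacent on $\mathrm{STAB}(H)$ only if their symmetric difference induces a connected graph [4]. Take a shortest path in the bipartite graph $H[S\triangle T]$ between two distinct nodes of $Q$. It is induced in $H$, has even length, and has no inner node in $Q$.

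Its ends are adjacent in $G$, so its node set contains an odd induced cycle of $G$. This cycle is not contained in $H$ and has at most two nodes in $Q$, contrary to the condition. □

In the setting of Theorem 4 the recognition problem is in coNP, and it is coNP-complete by [8].

### 4.2. A construction with two large master rows

Given $\varphi$, we construct a graph $G$ with a distinguished edge $uv$ and put $H:=G-uv$. The nodes are listed in Table 1. They are divided into three *types* $V_0,V_1,V_2$, and also into a *frame* and a *core*. The index $\lambda$ ranges over all literals, and $\kappa$ over $\Lambda_\forall\cup\{*\}$, where $*$ is a new symbol. The colors in the table are used only in Lemma 6.

**Table 1.** The nodes of $G$. Each frame node is followed by its two colors.

| Type | Frame | Core |
|---|---|---|
| 0 | $u\,(1,1')$, $v\,(0,0')$, $a\,(0,0')$, $b\,(1,1')$, $g\,(0',1')$, $n\,(0,1')$ | $d_\lambda$, and $c_0$ for each gate |
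| 1 | $w_1\,(2,2')$, $p\,(1,1')$, $z\,(0,1)$, $m_\kappa\,(1,2)$ | $o$, $e_\lambda$, and $c_1$ for each gate |
| 2 | $w_2\,(2,2')$, $q\,(0,0')$, $s\,(2,2')$, $h\,(0',2')$ | $t_\kappa$, $f_\lambda$, and $c_2$ for each gate |

A *gate with inputs* $(r_0,r_1,r_2)$ is a triangle on new nodes $c_0,c_1,c_2$ together with the edges $c_0r_0$, $c_1r_1$, $c_2r_2$. The edges of $G$ are as follows.

- **(E1)** The nodes $w_1,w_2$ are adjacent to all of $V_0$. The nodes $u,p$ are adjacent to all of $V_2$. The nodes $g,h$ are adjacent to $z$ and to all core nodes of type 1.
- **(E2)** There are edges $uv$, $vp$, $pa$, $as$, $sz$, $w_1q$, $qb$, $bo$, $hn$, $nm_*$.
- **(E3)** For each $\kappa$, the nodes $g,m_\kappa,t_\kappa$ form a triangle, and $m_\kappa$ is adjacent to $a$ and $q$.
- **(E4)** For each literal $\lambda$, the nodes $d_\lambda,e_\lambda,f_\lambda$ form a triangle, and $d_\lambda$ is adjacent to $t_*$.
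- **(E5)** For each variable, with positive literal $\lambda$, there are gates with inputs $(f_\lambda,f_{\bar\lambda},o)$ and $(e_\lambda,t_*,e_{\bar\lambda})$. For each clause $\alpha\vee\beta\vee\gamma$ there is a gate with inputs $(f_\alpha,f_\beta,e_{\bar\gamma})$.
- **(E6)** For each $\lambda\in\Lambda_\forall$, the node $t_\lambda$ is adjacent to $e_{\bar\lambda}$ and $t_{\bar\lambda}$.

For later use we record the complete neighborhoods of some nodes, with $M$ denoting the set of all $m_\kappa$:

$$
\begin{aligned}
N(u)&=V_2\cup\{v,w_1\}, & N(v)&=\{u,w_1,w_2,p\},\\
N(w_1)&=V_0\cup\{q\}, & N(w_2)&=V_0\cup\{p\},\\
N(p)&=V_2\cup\{v,a\}, & N(q)&=M\cup\{u,p,w_1,b\},\\
N(a)&=M\cup\{w_1,w_2,p,s\}, & N(b)&=\{w_1,w_2,q,o\},\\
N(s)&=\{u,p,a,z\}, & N(z)&=\{s,g,h\}.
\end{aligned}\tag{1}
$$

The neighbors of $o$ are $b,g,h$ and some core nodes of type 2.

**Lemma 4.** *The graph $G$ is $K_4$-free. The only triangles containing the edge $uv$ are $\{u,v,w_1\}$ and $\{u,v,w_2\}$.*

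**Proof.** The only edges within a type are $uv$ and the edges $t_\lambda t_{\bar\lambda}$, so a $K_4$ would contain one of them. The common neighbors of $u,v$ are $w_1,w_2$, which are nonadjacent. The common neighbors of $t_\lambda,t_{\bar\lambda}$ are $u,p,g$, which are pairwise nonadjacent. □

We will prove that $\varphi$ is true if and only if

$$
\mathrm{STAB}(H)\cap\mathrm{QSTAB}(G)=\mathrm{STAB}(G).\tag{2}
$$

For a choice $\sigma$, let $W_\sigma$ be the set of all nodes except the $t_\lambda$ with $\lambda\in\Lambda_\forall\setminus\sigma$. The types form a 3-coloring of $H[W_\sigma]$, in which $u$ and $v$ share a color. The core ensures that this coloring can be replaced by a fractional 3-coloring of $G[W_\sigma]$ exactly when $\sigma$ extends. The frame ensures that no other point of the left-hand side of (2) needs to be tested.

### 4.3. Necessary condition

**Lemma 5.** *If (2) holds, then $\varphi$ is true.*

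**Proof.** Let $\sigma$ be a choice and $x:=\frac13\chi^{W_\sigma}$. The three types show that $x\in\mathrm{STAB}(H)$, and Lemma 4 gives $x\in\mathrm{QSTAB}(G)$. By (2), $x$ is a convex combination of stable sets of $G$, with positive coefficients. Each of these sets meets every triangle in $W_\sigma$ exactly once.

Divide the sets into families $\mathcal F_0,\mathcal F_1,\mathcal F_2$ according to whether they contain $v$, $u$ or $w_1$. Each family has total weight $\frac13$. We say that a node has *label* $j$ if the sets containing it are exactly those of $\mathcal F_j$. Since every node of $W_\sigma$ has value $\frac13$, a node of $W_\sigma$ adjacent to nodes with two different labels has the third label. Starting from $v,u,w_1$, we obtain in turn:

| Node | $w_2$ | $p$ | $q$ | $a$ | $b$ | $s$ |
|---|---|---|---|---|---|---|
| Adjacent to | $u,v$ | $v,w_2$ | $u,w_1$ | $p,w_1$ | $q,w_1$ | $u,a$ |
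| Label | 2 | 1 | 0 | 0 | 1 | 2 |

Suppose that no set of $\mathcal F_0$ contains $o$. As $o$ is adjacent to $b$, it then has label 2, and we continue:

| Node | $h$ | $n$ | $m_*$ | $t_*$ | $g$ |
|---|---|---|---|---|---|
| Adjacent to | $o,u$ | $h,w_1$ | $n,a$ | $m_*,u$ | $t_*,w_1$ |
| Label | 0 | 1 | 2 | 0 | 1 |

Now the neighbors $h,g,s$ of $z$ have all three labels. So $z$ lies in none of the sets, contradicting $x_z=\frac13$.

Hence some $S\in\mathcal F_0$ contains $o$, and it also contains $a$. It therefore misses $g$ and all of $M$. By the triangles in (E3), $t_\kappa\in S$ for all $\kappa\in\sigma\cup\{*\}$. By (E4), $S$ contains exactly one of $e_\lambda,f_\lambda$ for each literal $\lambda$. Call $\lambda$ true if $e_\lambda\in S$.

Since $S$ meets the triangle of each gate, each gate has an input outside $S$. The two gates of a variable show that at least one and at most one of its literals is true. The gate of a clause shows that the clause is satisfied. Finally, (E6) shows that all literals of $\sigma$ are true. So $\sigma$ extends. □

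### 4.4. Sufficient condition

We begin with the points used in the preceding proof.

**Lemma 6.** *If $\sigma$ extends, then $\frac13\chi^{W_\sigma}\in\mathrm{STAB}(G)$.*

**Proof.** We assign two of the six colors $0,0',1,1',2,2'$ to each node of $W_\sigma$, so that adjacent nodes receive disjoint pairs. The average of the six color classes is then $\frac13\chi^{W_\sigma}$. The frame is colored as in Table 1.

Fix a satisfying assignment that extends $\sigma$. Let $\Sigma$ initially consist of

- the node $o$ and the nodes $t_\kappa$ with $\kappa\in\sigma\cup\{*\}$,
- the nodes $e_\lambda$ for true literals and $f_\lambda$ for false literals.

Every gate has an input outside this set. For each gate, add to $\Sigma$ the node $c_i$, where $i$ is the smallest index with $r_i\notin\Sigma$. The resulting set $\Sigma$ is stable.

Each core node of type 0 outside $\Sigma$ has exactly one core neighbor outside $\Sigma$. For $d_\lambda$, this neighbor is $e_\lambda$ or $f_\lambda$. If $c_0\notin\Sigma$, then $r_0\in\Sigma$ by the choice of $i$, and the neighbor is $c_1$ or $c_2$.

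Give the core nodes in $W_\sigma$ a first color as follows. Nodes of $\Sigma$ get color $0$. Other nodes of type 1 get color $1$, and other nodes of type 2 get color $0'$. Each other node of type 0 gets whichever of $0',1$ is not used by its core neighbor outside $\Sigma$. As a second color, core nodes of types $0,1,2$ get $1',2,2'$, respectively. Adjacent core nodes now have disjoint pairs.

It remains to check the edges in (E1)–(E3).

For (E1), no node of type 0 uses $2$ or $2'$, and no node of type 2 uses $1$ or $1'$. The nodes $g,h$ use only primed colors, while $z$ and the core nodes of type 1 use only unprimed ones.

For (E2) and (E3), note that $o$ has colors $(0,2)$ and each $t_\kappa\in W_\sigma$ has colors $(0,2')$. All other ends of these edges are frame nodes, and disjointness can be read from Table 1. □

The next two lemmas remove a stable set of $H$ that contains both $u$ and $v$ from a convex combination.

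**Lemma 7.** *Let $K_0$ and $K$ be stable in $H$, with $u,v\in K_0$ and $K\cap\{u,v,w_1,w_2\}=\emptyset$. Then $\frac12(\chi^{K_0}+\chi^K)\in\mathrm{STAB}(G)$.*

**Proof.** If $p\notin K$, move $v$ from $K_0$ to $K$. If $p\in K$, then $K\cap V_2=\emptyset$, and we move $u$ instead. By (1), both resulting sets are stable in $G$. □

**Lemma 8.** *Suppose that $\varphi$ is true. Let $K_0,K_1,K_2$ be stable in $H$, with $u,v\in K_0$, $w_1\in K_1\setminus K_2$ and $w_2\in K_2\setminus K_1$. Then*

$$
\tfrac13\big(\chi^{K_0}+\chi^{K_1}+\chi^{K_2}\big)\in\mathrm{STAB}(G).
$$

**Proof.** The sets $K_1,K_2$ contain no node of type 0, so they are stable in $G$. If $p\notin K_1$, then by (1) we may move $w_2$ from $K_2$ to $K_1$ and apply Lemma 7 to $K_0$ and $K_2\setminus\{w_2\}$. If $q\notin K_2$, we likewise move $w_1$ from $K_1$ to $K_2$ and apply Lemma 7 to $K_0$ and $K_1\setminus\{w_1\}$.

So assume that $p\in K_1$ and $q\in K_2$. By (E1), nodes of type 0 can occur only in $K_0$, and nodes of type 2 only in $K_2$. Moreover, $M\cap K_2=\emptyset$. Put

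$$
L_0:=K_0\setminus\{u,v\},\qquad L_1:=K_1\setminus\{w_1,p\},\qquad L_2:=K_2\setminus\{w_2,q\}.
$$

These sets contain none of the six removed nodes. We regroup the six nodes in one of two ways, neither of which changes the sum of the incidence vectors:

$$
\begin{array}{llll}
\text{forward:} & S_0=L_2\cup\{v,q\}, & S_1=L_0\cup\{u,p\}, & S_2=L_1\cup\{w_1,w_2\};\\
\text{backward:} & S_0=L_0\cup\{v,q\}, & S_1=L_1\cup\{u,p\}, & S_2=L_2\cup\{w_1,w_2\}.
\end{array}
$$

By (1), the only edge of $G$ that can lie inside a forward set is $pa$, in $S_1$. The only edges that can lie inside a backward set join $q$ to $M\cup\{b\}$, in $S_0$. We distinguish four cases.

1. *$a\notin K_0$.* The forward sets are stable in $G$.

2. *$a\in K_0$ and $h\notin K_2$.* Take the forward sets and move $a$ from $S_1$ to $S_0$. Its only possible neighbor there is $s$. If $s\in S_0$, move $s$ to $S_2$, where its only possible neighbor is $z$. If $s$ was moved and $z\in S_2$, move $z$ to $S_0$. The node $z$ was not already in $S_0$, because $s\in K_2$. None of its neighbors $s,g,h$ is now in $S_0$. So the three sets are stable in $G$.

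3. *$a\in K_0$ and $g\notin K_0$.* Take the backward sets. Since $a\in K_0$, we have $M\cap S_0=\emptyset$, and we are done if $b\notin K_0$. Otherwise move $b$ from $S_0$ to $S_1$, where its only possible neighbor is $o$. If $o\in S_1$, move $o$ to $S_0$. The node $o$ was not already in $S_0$, because $b\in K_0$. The set $S_0$ now contains neither $b$ nor $g$, and its only node of type 2 is $q$, which is not adjacent to $o$. Again the three sets are stable in $G$.

4. *$a,g\in K_0$ and $h\in K_2$.* Every node of type 1 now has a neighbor in $K_0$ and one in $K_2$. These are $u,q$ for $w_1$, and $v,q$ for $p$, and $a,q$ for the nodes of $M$, and $g,h$ for all others. Hence $K_i\subseteq V_i$ for each $i$, and the three sets are disjoint. The stable set $K_2$ contains at most one node of each pair $t_\lambda,t_{\bar\lambda}$. So $K_0\cup K_1\cup K_2\subseteq W_\sigma$ for some choice $\sigma$. This choice extends, and the claim follows from Lemma 6 and down-monotonicity. □

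**Lemma 9.** *If $\varphi$ is true, then (2) holds.*

**Proof.** The right-hand side of (2) is always contained in the left-hand side. Let $x\in\mathrm{STAB}(H)\cap\mathrm{QSTAB}(G)$. Write $x$ as a convex combination of stable sets of $H$ so that the total weight $\mu$ of the sets containing both $u$ and $v$ is minimum. If $\mu=0$, then $x\in\mathrm{STAB}(G)$.

Otherwise some set $K_0\supseteq\{u,v\}$ has positive weight. Since $x_u+x_v+x_{w_2}\le1$, some set $K_1$ of positive weight misses $\{u,v,w_2\}$. Likewise, some set $K_2$ of positive weight misses $\{u,v,w_1\}$.

If $w_1\notin K_1$ or $w_2\notin K_2$, then Lemma 7 applies to $K_0$ and that set. Otherwise Lemma 8 applies to $K_0,K_1,K_2$. In either case, we may reduce the weights of the two or three sets by a small common amount and make up the difference with stable sets of $G$. This preserves $x$ and decreases $\mu$, a contradiction. □

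We can now state the main result.

**Theorem 5.** *Deciding whether $\mathrm{DW}(A,A')=\mathrm{SP}(A)$ is $\Pi_2^p$-complete, even if $A$ is a clique-node incidence matrix with three ones per row and $A'$ contains all but two rows of $A$.*

**Proof.** Membership is Lemma 1. The graph $G$ can be constructed from $\varphi$ in polynomial time. By Lemma 4, Lemma 2 applies to $G$ and $H$, and the master rows are $\{u,v,w_1\}$ and $\{u,v,w_2\}$. By Lemmas 5 and 9, the reformulation is strongest possible if and only if $\varphi$ is true. □

The edge $uv$ lies in no odd hole of $G$. Indeed, an induced cycle through $uv$ other than a triangle continues from $v$ to $p$, and from $u$ to a node of type 2. That node is adjacent to $p$, so the cycle has length four. Taking $\varphi$ false therefore shows, without any complexity assumption, that the criterion of Theorem 4 fails for two large master rows.

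**Corollary 1.** *Unless NP = coNP, neither of the properties in Theorems 3 and 5, and neither of their negations, has certificates of polynomial size that can be verified in polynomial time. This holds under the restrictions stated in those theorems.*

**Proof.** A $\Pi_2^p$-complete problem is both NP-hard and coNP-hard. If it belongs to NP or to coNP, the two classes coincide. □

## 5. A polyhedral result for the stable set polytope

Witt et al. [3] determined when adding an edge to a graph adds only the edge inequality to its stable set polytope: the ends must form an odd pair. It is natural to ask when adding an edge adds only clique inequalities. For nonadjacent nodes $u,v$ of a graph $H$, this is the equation

$$
\mathrm{STAB}(H+uv)=\{x\in\mathrm{STAB}(H): x(K)\le1\text{ for all cliques }K\supseteq\{u,v\}\text{ of }H+uv\}.\tag{3}
$$

**Corollary 2.** *Let $W$ be the set of common neighbors of $u$ and $v$ in $H$.*

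1. *If $W$ is a clique, possibly empty, then (3) holds if and only if $H$ has no induced $u$-$v$-path of even length at least four.*
2. *Deciding (3) is $\Pi_2^p$-complete when $W$ consists of two nonadjacent nodes, even if $H+uv$ is $K_4$-free.*

**Proof.** For the first statement, apply Theorem 4 with the edges of $H$ as convexified rows and $W\cup\{u,v\}$ as the only master row. The paths in question correspond to the odd holes through $uv$. For the second statement, membership follows from Lemma 1. Hardness follows from Lemmas 4, 5 and 9, since (3) is equivalent to (2) for the graphs constructed there. □

## 6. Discussion

For the edge formulation of the stable set problem, odd cycles explain both extremes of Dantzig–Wolfe reformulation. For strongest possible reformulations of set packing problems, this explanation survives one large master row. With two master triangles that share an edge, the question becomes as hard as it is for arbitrary set packing matrices. For weakest possible reformulations, three ones per row already have the same effect.

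Unless NP = coNP, the gaps left in [2] therefore cannot be closed by adding wheels, webs or any other efficiently verifiable family to a list of obstructions. Nor can they be closed by replacing the perfect sandwich with another efficiently verifiable witness. The same limitation applies to every class of integer programs that contains these set packing instances. Even polynomially many calls to an integer programming oracle cannot decide either property, unless the polynomial hierarchy collapses.

Several questions remain. We placed no restriction on the pricing problem, so our results leave room for characterizations when the convexified graph belongs to a tractable class. The reduction in Theorem 3 uses an unbounded number of master rows, and we do not know whether a constant number suffices there. Finally, one may ask for the smallest set of rows whose convexification yields the integer hull. By Lemma 1 the decision version of this problem lies in $\Sigma_3^p$, and we leave open whether it is complete for that class.
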